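# Convergence of a Geometric Conjugate Gradient Method for the Stochastic Inverse Eigenvalue Problem and a Sharp Criterion for a Reduced Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic inverse eigenvalue problem asks for a stochastic matrix with prescribed eigenvalues $1,\lambda_2,\dots,\lambda_n$. Steidl and Winkler applied a modified Polak-Ribière-Polyak method to a least squares model of it and proved that the gradients vanish along a subsequence. We study when the method actually finds a solution. For their unchanged model and algorithm, we show that the iterates converge to a single critical point. If the limit matrix is positive, then it is a solution and the convergence is R-linear. For almost every spectrum, the same holds without positivity once the cost falls below a threshold depending on the spectrum.

We then reduce the model by fixing the known Perron vector and minimizing over the stochastic factor exactly. For the reduced model, the method converges to a solution from every starting point if and only if the prescribed vector lies in a polar set of the stochastic spectra. This is the case if $|\lambda_2|+\dots+|\lambda_n|\le1$, with an R-linear rate if the inequality is strict. For $n\ge3$, the constant 1 cannot be increased, even for spectra of positive matrices.

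## 1 Introduction

The eigenvalues of a stochastic matrix govern the long-term behaviour of its Markov chain. The stochastic inverse eigenvalue problem (StIEP) is to construct such a matrix from a given vector $\Lambda=(1,\lambda_2,\dots,\lambda_n)^{\mathrm T}$ of eigenvalues. Classical existence results are due to Suleimanova [15] for $\lambda_2,\dots,\lambda_n\le0$ and to Loewy and London [11] for $n=3$. Many more are collected in [9].

Numerical approaches include the gradient flow of Chu and Guo [5] and the alternating projections of Orsi [13]. Zhao, Jin and Bai [19] minimized a least squares functional built from the real Schur form, using a Riemannian version of the conjugate gradient (CG) method of Zhang, Zhou and Li [17]. Steidl and Winkler [14] enlarged this model so that it represents every stochastic matrix with spectrum $\Lambda$. For their functional $F$, they proved [14, Theorem 6.3] that
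$$\liminf_{k\to\infty}\|\nabla F(x^{(k)})\|=0.$$
This leaves open whether the iterates converge, how fast they do so, and whether they approach a solution.

Stronger conclusions are known in related settings. The Newton-CG method of Zhao, Bai and Jin [18] for nonnegative matrices converges quadratically to a solution, provided that the differential of the residual is surjective at an accumulation point. See [16] for positive doubly stochastic matrices. In Euclidean space, Li and Zhou [10] obtained a local R-linear rate for the method of [17] with a different line search, and [4] gives complexity bounds for a restarted CG method. We know of no condition on $\Lambda$ alone under which these methods were shown to solve StIEP from every starting point.

In this paper, we first strengthen the theorem of [14] in its own setting (Theorem 5.3). The iterates always converge to one critical point. A positive limit matrix is automatically a solution and is approached R-linearly, also for multiple eigenvalues. For almost every $\Lambda$, each run that reaches a sufficiently small value of $F$ converges R-linearly to a solution.

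The functional $F$ always has critical points which are not solutions, so it admits no guarantee for all starting points. We therefore pass to a reduced model, which has fewer variables and the same solution matrices. Our main result, Theorem 6.4, states that the same algorithm, applied to this model, solves StIEP from every starting point if and only if
$$1+\lambda_2\mu_2+\dots+\lambda_n\mu_n\ge0$$
for every stochastic spectrum $(1,\mu_2,\dots,\mu_n)$ with the same pattern of real entries and conjugate pairs. If all these inequalities are strict, the rate is R-linear. The criterion covers Suleimanova spectra, all non-real spectra of stochastic $3\times3$ matrices, and the spectra of the second experiment in [14]. It does not cover all stochastic spectra.

Sections 2 and 3 contain the notation and the two models. The algorithm is recalled in Section 4, together with a convergence statement whose proof is deferred to the appendix. Sections 5 and 6 treat the full and the reduced model, respectively. Section 7 gives examples.

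## 2 Preliminaries

Let $n=s+2t\ge2$ with $s\ge1$. For matrices we use $\langle X,Y\rangle=\operatorname{tr}(X^{\mathrm T}Y)$ and the Frobenius norm. We write $\mathbf 1$ for the vector of ones and set $u:=\mathbf 1/\sqrt n$ and
$$\mathcal S(n):=\{A\in\mathbb R^{n,n}_{\ge0}:A\mathbf 1=\mathbf 1\},\qquad \mathcal Q:=\{Q\in\mathrm O(n):Qe_1=u\},\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Every $A\in\mathcal S(n)$ satisfies $\|A\|\le\sqrt n$. The manifold $\mathcal Q$ is a copy of $\mathrm O(n-1)$.

Eigenvalue vectors are taken from the real affine space
$$\mathcal L:=\{\mu\in\mathbb C^n:\ \mu_1=1,\ \ \mu_2,\dots,\mu_s\in\mathbb R,\ \ \mu_{s+2j}=\bar\mu_{s+2j-1},\ j=1,\dots,t\}$$
of dimension $n-1$. Throughout, the prescribed vector $\Lambda\in\mathcal L$ satisfies
$$\lambda_{s+2j-1}=\rho_j+i\omega_j,\qquad\omega_j\ne0,\qquad j=1,\dots,t.$$
A *solution* is a matrix in $\mathcal S(n)$ with eigenvalues $\Lambda$. We do not assume that one exists.

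Let $\Sigma\subset\mathcal L$ be the compact set of vectors which list the eigenvalues of some stochastic matrix. A conjugate pair of $\mu\in\Sigma$ may consist of two equal real numbers. The number $\Lambda^{\mathrm T}\mu=\sum_j\lambda_j\mu_j$ is real, and we define
$$m(\Lambda):=\min_{\mu\in\Sigma}\Lambda^{\mathrm T}\mu,\qquad\Sigma^\circ:=\{\tilde\Lambda\in\mathcal L:m(\tilde\Lambda)\ge0\}.$$
The *polar set* $\Sigma^\circ$ is closed and convex, and it contains $e_1$.

Let $\mathcal U$ be the algebra of real block upper triangular matrices with $s$ diagonal blocks of size 1 followed by $t$ blocks of size 2. Let $\mathcal V\subset\mathcal U$ consist of the matrices whose diagonal blocks vanish. We need the following version of the real Schur form.

**Lemma 2.1.** *Let $B\in\mathcal S(n)$ have eigenvalue vector $\mu\in\Sigma$, where $\mu_{s+2j-1}=p_j+iq_j$. Then there is $Q\in\mathcal Q$ such that $Q^{\mathrm T}BQ$ lies in $\mathcal U$ and has the diagonal blocks $\mu_1,\dots,\mu_s$ and $p_jI_2+JP_j$, $j=1,\dots,t$. Here $P_j$ is symmetric, $\det P_j=q_j^2$, and $\omega_jP_j$ is positive semidefinite.*

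*Proof.* For any $Q_0\in\mathcal Q$, the first column of $Q_0^{\mathrm T}BQ_0$ is $e_1$. Its trailing submatrix of order $n-1$ is orthogonally similar to a block upper triangular matrix in which the real eigenvalues and the non-real pairs appear in any prescribed order [8, Theorem 2.3.4]. This gives $Q\in\mathcal Q$ with $Q^{\mathrm T}BQ\in\mathcal U$ and the required eigenvalues in each block.

The traceless part of the $j$-th block of size 2 has determinant $q_j^2\ge0$. It equals $JP_j$ with a symmetric matrix $P_j$, which is therefore semidefinite. Changing the sign of column $s+2j$ of $Q$ replaces $P_j$ by $-EP_jE$, where $E=\operatorname{diag}(1,-1)$. Hence the sign can be chosen as stated. $\square$

## 3 Full and Reduced Model

For $a\in\mathbb R^t_{>0}$ and $b\in\mathbb R^t$, let
$$D(\Lambda):=\operatorname{blockdiag}(\lambda_1,\dots,\lambda_s,\ \rho_1I_2+\omega_1J,\dots,\rho_tI_2+\omega_tJ),$$
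$$T_{ab}:=\operatorname{blockdiag}(I_s,T_1,\dots,T_t),\qquad T_j:=\begin{pmatrix}a_j&b_j\\0&1/a_j\end{pmatrix}.$$
For $z=(Q,V,a,b)\in\mathcal Z:=\mathrm O(n)\times\mathcal V\times\mathbb R_{>0}^t\times\mathbb R^t$, we set
$$U:=T_{ab}(D(\Lambda)+V)T_{ab}^{-1},\qquad G(z):=QUQ^{\mathrm T}.$$
The matrix $G(z)$ has the eigenvalues $\Lambda$. Let $\mathcal{OB}(n)$ be the manifold of $n\times n$ matrices with rows of unit length. The model of [14], which we call the *full model*, is to minimize
$$F(S,z):=\tfrac12\|S\circ S-G(z)\|^2\qquad\text{on}\quad\mathcal M:=\mathcal{OB}(n)\times\mathcal Z,$$
where $\circ$ is the entrywise product. As in [14], the factor $\mathbb R^t_{>0}$ carries the metric $\sum_j\mathrm da_j^2/a_j^2$, and the other factors carry the Euclidean one.

The *reduced model* is to minimize
$$\Phi(z):=\min_SF(S,z)=\tfrac12\operatorname{dist}^2\bigl(G(z),\mathcal S(n)\bigr)\qquad\text{on}\quad\mathcal N:=\{z\in\mathcal Z:Q\in\mathcal Q\}.$$
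Note that $G(z)\mathbf 1=\mathbf 1$ on $\mathcal N$. Eliminating a block of variables is the classical idea of variable projection [7]. For Schur parametrizations it was used in [12], where the triangular factor is eliminated.

Let $\Pi$ be the metric projection onto $\mathcal S(n)$. It projects each row onto the simplex and costs $O(n^2\log n)$ operations. Since $\mathcal S(n)$ is convex, $\Phi$ has a locally Lipschitz gradient, which is determined by
$$D\Phi(z)[\xi]=-\bigl\langle\Pi(G(z))-G(z),\,DG(z)[\xi]\bigr\rangle.\tag{1}$$

The diagonal blocks of size 2 of $U$ are $\rho_jI_2+\omega_jX_j$, where
$$X_j:=T_jJT_j^{-1}=JR_j,\qquad R_j:=\begin{pmatrix}a_j^{-2}&-b_j/a_j\\-b_j/a_j&a_j^2+b_j^2\end{pmatrix},\qquad X_j^2=-I_2.\tag{2}$$
The map $(a_j,b_j)\mapsto R_j$ is a diffeomorphism onto the symmetric positive definite matrices of determinant 1. Moreover, $T_{ab}\mathcal VT_{ab}^{-1}=\mathcal V$. Lemma 2.1 with $\mu=\Lambda$ thus shows that every solution equals $G(z)$ for some $z\in\mathcal N$.

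We denote by $\mathcal W_z$ the range of the partial differential $D_{V,a,b}G(z)$.

**Lemma 3.1.** *Let $z\in\mathcal Z$, $K\in\mathbb R^{n,n}$ and $M:=Q^{\mathrm T}K^{\mathrm T}Q$.*

i) *The map $D_{V,a,b}G(z)$ is injective. Further, $K\perp\mathcal W_z$ if and only if $M\in\mathcal U$ and the $j$-th diagonal block of size 2 of $M$ lies in $\operatorname{span}\{I_2,X_j\}$ for all $j$.*

ii) *If $K\perp DG(z)[T_z\mathcal Z]$, then $K^{\mathrm T}$ commutes with $G(z)$.*

iii) *The sublevel sets of $F$ and $\Phi$ are compact.*

*Proof.* i) By (2), the matrix $X_j$ runs diffeomorphically through one sheet of the hyperboloid $\{X:\operatorname{tr}X=0,\ \operatorname{tr}X^2=-2\}$. Its tangent space at $X_j$ is $\{Y:\operatorname{tr}Y=\operatorname{tr}(X_jY)=0\}$. For fixed $a,b$, the part of $U$ in $\mathcal V$ depends on $V$ through a linear isomorphism. This proves injectivity.

It also shows that $Q^{\mathrm T}\mathcal W_zQ$ is the direct sum of $\mathcal V$ and these $t$ tangent spaces, placed in their diagonal blocks. The assertion follows from $\langle K,QYQ^{\mathrm T}\rangle=\operatorname{tr}(MY)$.

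ii) By i), the diagonal blocks of $U$ and $M$ commute, so that $C:=UM-MU\in\mathcal V$. Varying $Q$ in the direction $Q\Omega$ gives
$$0=\operatorname{tr}\bigl(M(\Omega U-U\Omega)\bigr)=\operatorname{tr}(\Omega C)$$
for all skew-symmetric $\Omega$. Thus $C$ is symmetric and strictly upper triangular, so $C=0$.

iii) We argue as in [14, Proposition 4.2]. On a sublevel set, $U$ is bounded. Since $\omega_j\ne0$, equation (2) bounds $a_j$, $1/a_j$ and $b_j$. Then $V$ is bounded as well. $\square$

## 4 The Geometric Conjugate Gradient Algorithm

Let $f$ be either $F$ on $\mathcal M$ or $\Phi$ on $\mathcal N$. We fix a smooth, globally defined retraction $\mathcal R$, an associated smooth vector transport $\mathcal T$, and parameters $\tau,\delta\in(0,1)$. The choices in [14] are admissible.

With $g^{(k)}:=\nabla f(x^{(k)})$ and $d^{(0)}:=-g^{(0)}$, the geometric modified Polak-Ribière-Polyak algorithm (GMPRP) [14, Algorithm 3] computes
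$$x^{(k+1)}=\mathcal R_{x^{(k)}}(\alpha^{(k)}d^{(k)}),\qquad\tilde d^{(k)}=\mathcal T^{(k)}d^{(k)},\qquad y^{(k)}=g^{(k+1)}-\mathcal T^{(k)}g^{(k)},$$
$$d^{(k+1)}=-g^{(k+1)}+\frac{\langle g^{(k+1)},y^{(k)}\rangle\,\tilde d^{(k)}-\langle g^{(k+1)},\tilde d^{(k)}\rangle\,y^{(k)}}{\|g^{(k)}\|^2},\tag{3}$$
where $\mathcal T^{(k)}:=\mathcal T_{x^{(k)},\alpha^{(k)}d^{(k)}}$. In particular,
$$\langle g^{(k)},d^{(k)}\rangle=-\|g^{(k)}\|^2.\tag{4}$$

The line search [14, Algorithm 4] tests the condition
$$f\bigl(\mathcal R_{x^{(k)}}(\alpha d^{(k)})\bigr)<f(x^{(k)})-\delta\alpha^2\|d^{(k)}\|^2.\tag{5}$$
If the trial step violates (5), it is multiplied by $\tau$ until (5) holds. Otherwise it is divided by $\tau$ as long as (5) remains true. Both loops end, by (4) and $f\ge0$.

We only use that $\alpha^{(k)}$ satisfies (5) and that $\alpha^{(k)}/\tau$ does not. The trial step may therefore be any positive number, and no Hessian is needed. If $g^{(k)}=0$, the algorithm stops, and we continue the sequence as a constant one.

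**Proposition 4.1.** *For $f\in\{F,\Phi\}$ and every starting point, the following holds.*

i) *The iterates converge to a critical point $x^*$. Moreover, $\sum_k\operatorname{dist}(x^{(k)},x^{(k+1)})<\infty$, and $\operatorname{dist}(x^{(k)},x^*)=O(k^{-p})$ for some $p>0$.*

ii) *If $\|g^{(k)}\|^2\ge c\,(f(x^{(k)})-f(x^*))$ for some $c>0$ and all large $k$, then the convergence is R-linear, i.e., $\operatorname{dist}(x^{(k)},x^*)=O(q^k)$ for some $q\in(0,1)$.*

The proof is given in the appendix.

## 5 Convergence for the Full Model

For $x=(S,z)\in\mathcal M$, we write $A:=S\circ S$ and $H(x):=A-G(z)$, so that $\nabla F(x)=DH(x)^*[H(x)]$. The differential of $S\mapsto S\circ S$ has the range
$$\mathcal E_A:=\{Y:\ Y\mathbf 1=0,\ \ Y_{ij}=0\text{ whenever }A_{ij}=0\}.$$
By Lemma 3.1 ii),
$$DH(x)^*[K]=0\quad\Longrightarrow\quad K\perp\mathcal E_A\ \text{ and }\ K^{\mathrm T}G(z)=G(z)K^{\mathrm T}.\tag{6}$$
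If $A$ is entrywise positive, then $K\perp\mathcal E_A$ means that $K=h\mathbf 1^{\mathrm T}$ for some $h\in\mathbb R^n$.

**Proposition 5.1.** *If $x$ is a critical point of $F$ and $A$ is positive, then $F(x)=0$.*

*Proof.* By (6), we have $H=h\mathbf 1^{\mathrm T}$ and $\mathbf 1h^{\mathrm T}G=G\mathbf 1h^{\mathrm T}$. Suppose that $h\ne0$. Multiplying by $h$ from the right gives $G\mathbf 1=\nu\mathbf 1$ for some $\nu\in\mathbb R$. From $A\mathbf 1=\mathbf 1$ we get $nh=(1-\nu)\mathbf 1$. Hence $\nu\ne1$ and $A=G+(1-\nu)uu^{\mathrm T}$.

Thus $A$ and $G$ induce the same map on $\mathbb R^n/\operatorname{span}\{\mathbf 1\}$. This map has the eigenvalue 1, because $G$ does and $\nu\ne1$. Then 1 is a multiple eigenvalue of the positive stochastic matrix $A$, which contradicts Perron's theorem. $\square$

Let $x$ be a zero of $F$ at which 1 is a simple eigenvalue of $A$, and let $\pi$ be the stationary distribution of $A$. Differentiating this eigenvalue along $S\circ S$ and along $G$ gives $\pi^{\mathrm T}DH(x)[\xi]\mathbf 1=0$ for all $\xi$. So $DH(x)$ is not surjective, and an assumption as in [18] is not available.

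We call a zero $x$ *regular* if 1 is a simple eigenvalue of $A$ and $\ker DH(x)^*=\operatorname{span}\{\pi\mathbf 1^{\mathrm T}\}$. This is a stochastic counterpart of the nonsymmetric strong spectral property of [6].

**Lemma 5.2.**

i) *Near a regular zero, $\|\nabla F\|^2\ge cF$ for some $c>0$.*

ii) *Every zero with positive $A$ is regular.*

iii) *For all $\Lambda$ outside a Lebesgue null set of $\mathcal L$, every zero of $F$ is regular.*

*Proof.* i) Otherwise there are $x_l\to x$ with $H(x_l)\ne0$ such that $K_l:=H(x_l)/\|H(x_l)\|$ satisfies $DH(x_l)^*[K_l]\to0$. Let $w_l$ be a real unit vector with $w_l^{\mathrm T}G(z_l)=w_l^{\mathrm T}$. Since $S_l\circ S_l$ is stochastic, we have $w_l^{\mathrm T}K_l\mathbf 1=0$.

Along a subsequence, $K_l$ tends to a nonzero element of $\ker DH(x)^*$, that is, to $c\pi\mathbf 1^{\mathrm T}$ with $c\ne0$. Along a further subsequence, $w_l\to\pm\pi/\|\pi\|$. In the limit we obtain $cn\|\pi\|=0$, a contradiction.

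ii) By (6), an element of the kernel has the form $h\mathbf 1^{\mathrm T}$ with $\mathbf 1h^{\mathrm T}A=\mathbf 1h^{\mathrm T}$. By Perron's theorem, the eigenvalue 1 is simple and $h$ is a multiple of $\pi$.

iii) Let $\chi(A)\in\mathbb R^{n-1}$ collect the non-leading coefficients of $\det(\zeta I-A)/(\zeta-1)$. Restrict $\chi$ to the relative interior of each of the finitely many faces of $\mathcal S(n)$. By Sard's theorem, almost every vector is a regular value of all these restrictions.

The map which sends $\Lambda$ to the coefficients of $\prod_{j\ge2}(\zeta-\lambda_j)$ is a local diffeomorphism wherever the entries of $\Lambda$ are distinct. Hence almost every $\Lambda$ has distinct entries and yields such a regular value.

Fix such a $\Lambda$ and a zero $x$. Let $Z_1=\mathbf 1\pi^{\mathrm T},Z_2,\dots,Z_n$ be the spectral projectors of $A$. The derivative of the $j$-th eigenvalue in direction $Y$ is $\operatorname{tr}(Z_jY)$, and $\mathcal E_A$ is the tangent space of the relatively open face containing $A$. Since $\chi(A)$ is a regular value, the vectors $(\operatorname{tr}(Z_jY))_{j=1}^n$, $Y\in\mathcal E_A$, fill the space $\mathcal L-e_1$. Their complex span is therefore $\{0\}\times\mathbb C^{n-1}$.

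Let $DH(x)^*[K]=0$. By (6), we have $K^{\mathrm T}=\sum_jc_jZ_j$ and $\sum_jc_j\operatorname{tr}(Z_jY)=0$ for all $Y\in\mathcal E_A$. Thus $c_2=\dots=c_n=0$ and $K=c_1\pi\mathbf 1^{\mathrm T}$. $\square$

**Theorem 5.3.** *Let $(x^{(k)})_k$ be generated by GMPRP for the full model from any starting point.*

i) *The sequence has finite length and converges to a critical point $x^*=(S^*,z^*)$, at least at a rate $O(k^{-p})$ for some $p>0$. In particular, $\lim_k\|\nabla F(x^{(k)})\|=0$.*

ii) *If $S^*\circ S^*$ is positive, then it solves StIEP and the convergence is R-linear.*

iii) *For almost every $\Lambda\in\mathcal L$ there is $c_\Lambda>0$, independent of the starting point, with the following property. If $F(x^{(k)})<c_\Lambda$ for some $k$, then $S^*\circ S^*$ solves StIEP and the convergence is R-linear.*

*Proof.* Part i) is Proposition 4.1 i). Part ii) follows from Proposition 5.1, Lemma 5.2 i), ii) and Proposition 4.1 ii).

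For iii), take $\Lambda$ as in Lemma 5.2 iii). The zero set of $F$ is compact, so $\|\nabla F\|^2\ge cF$ holds with one constant $c>0$ on a neighbourhood of it. By Lemma 3.1 iii), this neighbourhood contains $\{F<c_\Lambda\}$ for some $c_\Lambda>0$. Once the iterates enter this set, they and their limit stay in it. Hence $F(x^*)=0$, and Proposition 4.1 ii) applies. $\square$

## 6 Convergence for the Reduced Model

We use the function
$$\sigma(K):=-\sum_{i=1}^n\min_jK_{ij}=\max_{A\in\mathcal S(n)}\langle-K,A\rangle,$$
which is $\sqrt n$-Lipschitz. The key observation is that the residual at a critical point determines a second stochastic matrix with the same Schur vectors as $G$.

**Lemma 6.1.** *Let $z\in\mathcal N$, $K\perp\mathcal W_z$ and $K\mathbf 1=0$. Then $\|K\|\le\sqrt n\,\sigma(K)$, and there is $\mu\in\Sigma$ with*
$$\langle K,G(z)\rangle=\sigma(K)\,(\Lambda^{\mathrm T}\mu-1),\qquad\sigma(K)\,\|\mu-e_1\|\le\|K\|.$$

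*Proof.* We may assume that $K\ne0$, and we abbreviate $\sigma=\sigma(K)$. The matrix $M=Q^{\mathrm T}K^{\mathrm T}Q$ lies in $\mathcal U$ by Lemma 3.1 i). Its first row is $(Ku)^{\mathrm T}Q=0$. Hence its first column vanishes too, which means that $K^{\mathrm T}\mathbf 1=0$.

Set $h_i:=\min_jK_{ij}$. The matrix $K^{\mathrm T}-\mathbf 1h^{\mathrm T}$ is nonnegative, and all its row sums equal $-h^{\mathrm T}\mathbf 1=\sigma$. If $\sigma=0$, then $K=h\mathbf 1^{\mathrm T}$, and $K\mathbf 1=0$ forces $K=0$. Thus $\sigma>0$ and
$$B:=\sigma^{-1}(K^{\mathrm T}-\mathbf 1h^{\mathrm T})\in\mathcal S(n).$$
From $K=K(I-uu^{\mathrm T})=\sigma B^{\mathrm T}(I-uu^{\mathrm T})$ we get $\|K\|\le\sqrt n\,\sigma$.

The matrix $W:=Q^{\mathrm T}BQ$ differs from $M/\sigma$ only in the first row, and $W_{11}=1$. So $W\in\mathcal U$, and by Lemma 3.1 i) its diagonal blocks of size 2 have the form $p_jI_2+q_jX_j$. Consequently,
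$$\mu:=(W_{11},\dots,W_{ss},\ p_1+iq_1,\ p_1-iq_1,\dots,p_t+iq_t,\ p_t-iq_t)^{\mathrm T}\in\Sigma.$$
By (2),
$$\operatorname{tr}\bigl((p_jI_2+q_jX_j)(\rho_jI_2+\omega_jX_j)\bigr)=2(p_j\rho_j-q_j\omega_j)=2\operatorname{Re}(\mu_{s+2j-1}\lambda_{s+2j-1}).$$
Summing over the diagonal blocks yields $\operatorname{tr}(BG)=\operatorname{tr}(WU)=\Lambda^{\mathrm T}\mu$. Therefore
$$\langle K,G\rangle=\sigma\operatorname{tr}(BG)+h^{\mathrm T}G\mathbf 1=\sigma(\Lambda^{\mathrm T}\mu-1).$$
Finally, $M$ has the eigenvalues $0,\sigma\mu_2,\dots,\sigma\mu_n$. By Schur's inequality, the sum of their squared moduli is at most $\|M\|^2=\|K\|^2$. $\square$

**Proposition 6.2.** *Let $z\in\mathcal N$ and $H:=\Pi(G(z))-G(z)$. Let $\varepsilon$ be the norm of the orthogonal projection of $H$ onto $\mathcal W_z$.*

i) *If $\varepsilon=0$, then $\|H\|\le\operatorname{dist}(\Lambda,\Sigma^\circ)$.*

ii) *If $m(\Lambda)>0$, then $\|H\|\le\bigl(1+2n/m(\Lambda)\bigr)\varepsilon$.*

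*Proof.* Let $K$ be the component of $H$ orthogonal to $\mathcal W_z$, so that $\|H-K\|=\varepsilon\le\|H\|$. Since $G\mathbf 1=\mathbf 1$ throughout $\mathcal N$, the matrix $H$ and all elements of $\mathcal W_z$ annihilate $\mathbf 1$. Hence $K\mathbf 1=0$, and Lemma 6.1 provides a vector $\mu\in\Sigma$.

The projection $A:=\Pi(G)$ minimizes $\langle H,\cdot\rangle$ over $\mathcal S(n)$, so $\langle H,A\rangle=-\sigma(H)$. Using $\|G\|\le\sqrt n+\|H\|$, we obtain
$$\begin{aligned}\|H\|^2&=-\sigma(H)-\langle H,G\rangle\\&\le-\sigma(K)-\langle K,G\rangle+\varepsilon(\sqrt n+\|G\|)\\&\le-\sigma(K)\,\Lambda^{\mathrm T}\mu+\varepsilon(2\sqrt n+\|H\|).\end{aligned}\tag{7}$$

i) Here $K=H$. For $\tilde\Lambda\in\Sigma^\circ$, the vector $\tilde\Lambda-\Lambda$ has first entry zero, so
$$-\Lambda^{\mathrm T}\mu\le(\tilde\Lambda-\Lambda)^{\mathrm T}\mu\le\|\tilde\Lambda-\Lambda\|\,\|\mu-e_1\|.$$
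Now (7) and Lemma 6.1 give $\|H\|^2\le\|\tilde\Lambda-\Lambda\|\,\|H\|$.

ii) Since $\varepsilon\|H\|\le\|H\|^2$, inequality (7) implies $\sigma(K)m(\Lambda)\le2\sqrt n\,\varepsilon$. The claim follows from $\|H\|\le\varepsilon+\|K\|\le\varepsilon+\sqrt n\,\sigma(K)$. $\square$

Let $\kappa(z)$ be the smallest singular value of $D_{V,a,b}G(z)$. It is continuous in $z$, and it is positive by Lemma 3.1 i). By (1), we have $\|\nabla\Phi(z)\|\ge\kappa(z)\varepsilon$. For $m(\Lambda)>0$, this yields
$$\sqrt{2\Phi(z)}\le\frac1{\kappa(z)}\Bigl(1+\frac{2n}{m(\Lambda)}\Bigr)\|\nabla\Phi(z)\|\qquad\text{for all }z\in\mathcal N.\tag{8}$$
For real spectra, $\kappa\equiv1$. In that case (8) is a global Polyak-Łojasiewicz inequality with an explicit constant.

For the converse direction, we combine Lemma 2.1 with a standard deformation argument from critical point theory.

**Proposition 6.3.** *Let $m(\Lambda)<0$ and $c_0:=m(\Lambda)^2/(2n)$.*

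i) *There is $\hat Q\in\mathcal Q$ with $\Phi(\hat Q,V,a,b)\ge c_0$ for all $V,a,b$.*

ii) *The function $\Phi$ has a critical point with value at least $c_0$.*

*Proof.* i) Choose $\mu\in\Sigma$ with $\Lambda^{\mathrm T}\mu=m(\Lambda)$ and a matrix $B\in\mathcal S(n)$ with these eigenvalues. Let $\hat Q$ and $P_j$ be given by Lemma 2.1, and let $G=G(\hat Q,V,a,b)$ with arbitrary $V,a,b$.

The matrix $R_j^{-1}\omega_jP_j$ has nonnegative eigenvalues and determinant $\omega_j^2q_j^2$. Its trace is therefore at least $2|\omega_jq_j|$. Since $JR_jJ=-R_j^{-1}$, we get
$$\operatorname{tr}\bigl((p_jI_2+JP_j)(\rho_jI_2+\omega_jJR_j)\bigr)=2p_j\rho_j-\operatorname{tr}(R_j^{-1}\omega_jP_j)\le2(p_j\rho_j-q_j\omega_j).$$
Summing over the blocks gives $\operatorname{tr}(BG)\le m(\Lambda)$. On the other hand, $\operatorname{tr}(BA)\ge0$ for all $A\in\mathcal S(n)$. Hence
$$\sqrt n\,\|A-G\|\ge\operatorname{tr}\bigl(B(A-G)\bigr)\ge|m(\Lambda)|.$$

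ii) Let $\Gamma$ be the connected component of $\mathcal Q$ containing $\hat Q$. It is a compact manifold without boundary. Set $\iota(Q):=(Q,0,\mathbf 1_t,0)$ and $c_1:=\max_\Gamma\Phi\circ\iota\ge c_0$.

Suppose that the assertion is false. Then $\|\nabla\Phi\|\ge\eta>0$ on the compact set $\{c_0\le\Phi\le c_1\}$. The field $-\nabla\Phi$ is locally Lipschitz and the sublevel sets are compact, so it generates a continuous flow $\varphi_r$ for all $r\ge0$. For $r>(c_1-c_0)/\eta^2$, we have $\Phi<c_0$ on $\varphi_r(\iota(\Gamma))$.

The $Q$-component of $\varphi_r\circ\iota$ is a map $\Gamma\to\Gamma$ homotopic to the identity. It has degree 1 modulo 2 and is thus surjective. So $\varphi_r(\iota(\Gamma))$ contains a point $(\hat Q,V,a,b)$, which contradicts i). $\square$

**Theorem 6.4.** *Let GMPRP be applied to the reduced model.*

i) *From every starting point, the iterates converge to a critical point $z^*$ of $\Phi$, and*
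$$\operatorname{dist}\bigl(G(z^*),\mathcal S(n)\bigr)\le\operatorname{dist}(\Lambda,\Sigma^\circ).$$

ii) *The following statements are equivalent:*

- (a) *$m(\Lambda)\ge0$.*
- (b) *For every starting point, $G(z^*)$ solves StIEP.*
- (c) *Every critical point of $\Phi$ is a zero of $\Phi$.*
- (d) *For every $Q\in\mathcal Q$, there are $V,a,b$ such that $G(Q,V,a,b)$ is stochastic.*

iii) *If $m(\Lambda)>0$, then the convergence is R-linear for every starting point.*

*Proof.* At a critical point we have $\varepsilon=0$ by (1). So i) follows from Propositions 4.1 i) and 6.2 i).

Proposition 6.2 i) also shows that (a) implies (c). For fixed $Q$, the function $\Phi(Q,\cdot)$ attains its minimum by Lemma 3.1 iii), and $\varepsilon=0$ there. Hence (a) implies (d) as well. By Proposition 6.3, each of (c) and (d) implies (a). Statement (c) implies (b) by i). Conversely, (b) implies (c), since the algorithm does not leave a critical starting point.

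Finally, let $m(\Lambda)>0$. Then $\Phi(z^*)=0$. The function $\kappa$ has a positive lower bound on the compact sublevel set containing the iterates. Thus iii) follows from (8) and Proposition 4.1 ii). $\square$

**Remark 6.5.** If $m(\Lambda)<0$, the theorem only asserts that some starting point fails. We do not know whether almost all starting points still lead to a solution when one exists.

## 7 Examples

The set $\Sigma$ is hard to describe, but every necessary condition for stochastic spectra gives a lower bound for $m(\Lambda)$. The two simplest conditions yield the following result.

**Corollary 7.1.** *Suppose that*
$$\sum_{j=2}^n|\lambda_j-c|\le1-c\qquad\text{for some }c\in[0,1].$$
*Then GMPRP for the reduced model converges to a solution from every starting point. If the inequality is strict, the convergence is R-linear.*

*Proof.* Every $\mu\in\Sigma$ satisfies $|\mu_j|\le1$ and $\sum_{j\ge2}\mu_j\ge-1$. Hence
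$$\Lambda^{\mathrm T}\mu=1+c\sum_{j\ge2}\mu_j+\sum_{j\ge2}(\lambda_j-c)\mu_j\ge1-c-\sum_{j\ge2}|\lambda_j-c|,$$
and Theorem 6.4 applies. $\square$

With $c=0$, this covers the Suleimanova spectra, i.e., those with $\lambda_2,\dots,\lambda_n\le0$ and nonnegative trace. It also covers all spectra with $|\lambda_j|\le1/(n-1)$ for $j\ge2$. The second experiment in [14] uses $|\lambda_j|\le1/(2n)$, which gives $m(\Lambda)>1/2$.

**Example 7.2.** Let $n=3$ and $\Lambda=(1,\lambda,\bar\lambda)^{\mathrm T}$ with $\lambda\notin\mathbb R$. By [11], see also [14, Corollary 3.4], a vector $(1,\mu,\bar\mu)^{\mathrm T}$ lies in $\Sigma$ if and only if $\mu$ lies in the triangle $\Theta_3$ spanned by the third roots of unity. Therefore
$$m(\Lambda)=\min_{k=0,1,2}\bigl(1+2\operatorname{Re}(\lambda\,\mathrm e^{2\pi ik/3})\bigr),$$
which is nonnegative exactly for $\lambda\in\Theta_3$. So, for the reduced model, the algorithm finds a solution from every starting point whenever one exists.

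**Example 7.3.** The constant in the condition $\sum_{j\ge2}|\lambda_j|\le1$ is optimal for every $n\ge3$. Let $\Lambda=(1,r,-r,0,\dots,0)^{\mathrm T}$ with $1/2<r<1$, and let
$$B:=\operatorname{blockdiag}\Bigl(\begin{pmatrix}0&1\\1&0\end{pmatrix},\ \tfrac1{n-2}\mathbf 1_{n-2}\mathbf 1_{n-2}^{\mathrm T}\Bigr).$$
The positive matrix $rB+(1-r)uu^{\mathrm T}$ is a solution. However, $B$ has the eigenvalue vector $(1,-1,1,0,\dots,0)^{\mathrm T}$, so $m(\Lambda)\le1-2r<0$. The sum $\sum_{j\ge2}|\lambda_j|=2r$ can be arbitrarily close to 1.

**Example 7.4.** Neither reduction can be dropped from Theorem 6.4.

Suppose first that $S$ is kept as a variable. Let $S$ be a permutation matrix whose spectrum differs from $\Lambda$. Then $\mathcal E_{S\circ S}=\{0\}$. Minimizing $F(S,\cdot)$ over $\mathcal Z$, or over $\mathcal N$, thus gives a critical point with positive value.

Suppose next that $S$ is eliminated, but $Q$ ranges over all of $\mathrm O(n)$. Take $\Lambda=e_1$, so that $m(\Lambda)=1$, and let
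$$A:=\operatorname{blockdiag}\bigl(1,\tfrac1{n-1}\mathbf 1_{n-1}\mathbf 1_{n-1}^{\mathrm T}\bigr),\qquad G:=A-uu^{\mathrm T}.$$
The matrix $G$ is an orthogonal projector of rank one. We have $\Pi(G)=A$, because $H=uu^{\mathrm T}$ has constant rows. The symmetric matrices $G$ and $H$ commute. Choose $Q$ which diagonalizes both and satisfies $Q^{\mathrm T}GQ=D(\Lambda)$. By (1), the point $(Q,0)$ is critical, and its value is $1/2$.

## Appendix

We prove Proposition 4.1 and may assume that the algorithm does not stop. Let $f_*:=\lim_kf(x^{(k)})$ and
$$\Delta_k:=f(x^{(k)})-f_*,\qquad\gamma_k:=\|g^{(k)}\|,\qquad\ell_k:=\alpha^{(k)}\|d^{(k)}\|,\qquad r_k:=\|d^{(k)}\|/\gamma_k.$$
By (4) and (5), we have $r_k\ge r_0=1$ and
$$0<\delta\ell_k^2<\Delta_k-\Delta_{k+1}\le f(x^{(0)}).\tag{9}$$

Convergence proofs based on the Łojasiewicz inequality, such as those in [1, 2], compare the gradient with the progress made in each single step. Here we only have such a comparison in the geometric mean. It is obtained by multiplying one-step estimates of the kind used in [14, 17, 19].

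**Lemma A.1.** *There is $C>0$ such that $\prod_{k<N}\gamma_k\le C^N\prod_{k<N}\ell_k$ for all $N\ge1$.*

*Proof.* The set of pairs $(x,\eta)$ with $f(x)\le f(x^{(0)})$ and $\|\eta\|\le\tau^{-1}(f(x^{(0)})/\delta)^{1/2}$ is compact in the tangent bundle. The maps $\mathcal R$ and $\mathcal T$ are smooth, and $\nabla f$ is locally Lipschitz. Hence there is $L>0$ such that, on this set and for all tangent vectors $\xi$ at $x$,
$$\begin{aligned}f(\mathcal R_x\eta)&\le f(x)+\langle\nabla f(x),\eta\rangle+L\|\eta\|^2,&\qquad\|\mathcal T_{x,\eta}\xi\|&\le L\|\xi\|,\\\|\nabla f(\mathcal R_x\eta)-\mathcal T_{x,\eta}\nabla f(x)\|&\le L\|\eta\|,&\operatorname{dist}(x,\mathcal R_x\eta)&\le L\|\eta\|.\end{aligned}\tag{10}$$
By (9), these bounds apply to $\eta=\alpha^{(k)}d^{(k)}$ and to $\eta=\alpha^{(k)}d^{(k)}/\tau$.

The step $\alpha^{(k)}/\tau$ violates (5). Together with (4) and (10), this gives
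$$-\delta\tau^{-2}\ell_k^2\le-\tau^{-1}\alpha^{(k)}\gamma_k^2+L\tau^{-2}\ell_k^2.$$
Since $\alpha^{(k)}\gamma_k^2=\ell_k\gamma_k/r_k$, we conclude that
$$1\le\frac{L+\delta}{\tau}\cdot\frac{r_k\ell_k}{\gamma_k}.$$
By (10), we also have $\|y^{(k)}\|\le L\ell_k$ and $\|\tilde d^{(k)}\|\le Lr_k\gamma_k$. Inserting these bounds into (3) yields
$$r_{k+1}\le1+2L^2\frac{r_k\ell_k}{\gamma_k}\le C\,\frac{r_k\ell_k}{\gamma_k},\qquad C:=\frac{L+\delta}\tau+2L^2.$$
It remains to multiply over $k<N$ and to use $r_N\ge1=r_0$. $\square$

*Proof of Proposition 4.1.* We use the Łojasiewicz inequality in the following form [3, Theorem 3.1]. If $\psi$ is semialgebraic and continuously differentiable near $\bar v\in\mathbb R^d$, then there are $c>0$ and $\vartheta\in[1/2,1)$ with $\|\nabla\psi(v)\|\ge c|\psi(v)-\psi(\bar v)|^\vartheta$ near $\bar v$.

The manifolds $\mathcal M$, $\mathcal N$ and the functions $F$, $\Phi$ are semialgebraic, so this inequality applies to $f$ in smooth semialgebraic charts. The accumulation points of the iterates form a compact set on which $f=f_*$. We cover it by finitely many such neighbourhoods and take the largest exponent. This gives
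$$\gamma_k\ge c\,\Delta_k^\vartheta\tag{11}$$
for all large $k$. Since $\gamma_k>0$, it holds for all $k$ after decreasing $c$. Under the assumption of part ii), we can take $\vartheta=1/2$.

Set $c':=\delta c^2/C^2$. Lemma A.1, (9) and (11) imply
$$\prod_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{2\vartheta}}\ge(c')^N.$$
By the inequality between the arithmetic and geometric means,
$$c'N\le\sum_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{2\vartheta}}\le\int_{\Delta_N}^{\Delta_0}v^{-2\vartheta}\,\mathrm dv.$$

For $\vartheta=1/2$, this means that $\Delta_N\le\Delta_0\mathrm e^{-c'N}$. Then (9) gives $\sum_{k\ge N}\ell_k=O(\mathrm e^{-c'N/2})$.

For $\vartheta>1/2$, we obtain $\Delta_N=O(N^{-1/(2\vartheta-1)})$. By (9) and the Cauchy-Schwarz inequality,
$$\sum_{k=N}^{2N-1}\ell_k\le(N\Delta_N/\delta)^{1/2}=O(N^{-p}),\qquad p:=\frac{1-\vartheta}{2\vartheta-1}>0.$$
Summing over dyadic blocks gives $\sum_{k\ge N}\ell_k=O(N^{-p})$.

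In both cases, the last estimate in (10) shows that the sequence has finite length. It lies in a compact set, so it converges to a point $x^*$ at the stated rate. Finally, $\ell_k\to0$, so the geometric means of the $\gamma_k$ tend to zero by Lemma A.1. Since $\gamma_k\to\|\nabla f(x^*)\|$, the point $x^*$ is critical. $\square$
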